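# THE SCALING LIMIT OF LEAST-WEIGHT ALTERNATING PATHS IN RANDOM DEGREE-CONSTRAINED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

This paper studies the minimum-weight subgraph with prescribed, bounded, positive degrees in a complete bipartite graph with independent exponential or uniform weights. When the degree frequencies converge, the tree of least-weight alternating paths from a random vertex converges, after scaling by an explicit factor, to the Brownian continuum random tree. For the assignment of $n$ jobs to $n$ workers, one labeling of the optimum by full passes therefore takes on the order of $n^{2.5}$ comparisons, and the limit law is found. For the assignment problem with exponential weights, it is also shown that changing a small fraction $\delta$ of the optimum costs between two constant multiples of $\delta^3$, the exponent predicted by Aldous and Percus.

LET $G$ be the complete bipartite graph with sides $X$ and $Y$, where $|X|=p$ and $|Y|=q$, and let each branch $e$ carry a weight $w_e$. We are given *degree constraints* $\alpha_x$ and $\beta_y$ with $\sum\alpha_x=\sum\beta_y=N$. Let $g$ be the subgraph of least weight having these degrees. The directed graph $G|g$ has the branches of $g$ directed from $X$ to $Y$ with weight $-w_e$, and all other branches directed from $Y$ to $X$ with weight $w_e$. Its directed paths are the *alternating paths*.

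For a root $r\in X$, the *label* $\pi(v)$ is the least weight of a directed path from $r$ to $v$. When there are no ties, these paths form a spanning tree $T$. The *length* of a path is its number of branches. The *assignment problem* is the case $p=q=N=n$.

DESLER AND HAKIMI[1] compute $g$ by exchanges along such paths, which they find by the labeling process of FORD AND FULKERSON.[2] By Theorem 2 of their paper, the path of $T$ from $r$ to $x\in X$ is exactly the change in the optimum when one unit of degree is moved from $r$ to $x$. On random problems with $n\le 50$ they observed a number of comparisons growing like $n^{2.5}$. Since a pass over the graph takes $n^2$ comparisons, this raises the question of how long least-weight alternating paths are. We answer it, for bounded positive degree constraints with limiting frequencies, by finding the scaling limit of the whole tree $T$.

The weight of $g$ is well understood through the work of, among others, ALDOUS,[3] NAIR, PRABHAKAR, AND SHARMA,[4] and WÄSTLUND.[5] The closest earlier work is that of MORDANT,[6] who proves a central limit theorem for the weight of the optimal assignment. He changes variables to the labels from a random root and applies the matrix-tree theorem to a matrix with nested rows. Section II follows this idea for general degree constraints; the clocks that appear there are those of Wästlund's urn process. Trees attached to optimal assignments are also studied by CARACCIOLO, SICURO, AND SPORTIELLO,[7] who conjecture a uniform spanning tree limit in the Euclidean case, and in reference 8. HOUDAYER AND MARTIN[9] found excitations of size $\sqrt n$ in random matchings numerically.

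Other optimal trees behave differently. On a complete graph with exponential weights, the ordinary shortest-path tree has logarithmic height,[10] and the minimum spanning tree has height of order $n^{1/3}$ and a different limit.[11] Our limit is the one known for uniform spanning trees of dense graphs.[12] We reach it through the line-breaking constructions of ALDOUS[13] and of CAMARRI AND PITMAN,[14] applied to small pieces of the tree as in BHAMIDI, BROUTIN, SEN, AND WANG.[15]

The same analysis applies to alternating circuits. Aldous[3] proved that changing a fixed fraction $\delta$ of the optimal assignment has a cost bounded away from zero. ALDOUS AND PERCUS[16] predicted, from the cavity method and simulation, that this cost is of order $\delta^3$ for matchings and $\delta^2$ for spanning trees. The second prediction was proved by ALDOUS, BORDENAVE, AND LELARGE.[17] In Section VII we prove the first for bipartite matching with exponential weights.

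## I. THE LABELING PROCESS AND ITS TREE

WE CONSIDER the following form of the labeling process.

*Step 1.* Give $r$ the label $0$ and every other vertex the label $\infty$.

*Step 2.* Make a *pass*. For each branch of $g$, and then for each remaining branch, compare the label of its head with the label of its tail plus its weight in $G|g$, and keep the smaller at the head.

*Step 3.* If a label has changed, return to Step 2. Otherwise stop.

Throughout, $K$ is fixed, $1\le\alpha_x,\beta_y\le K$, and $N\to\infty$. We assume that, for each $k$,

$$|\{x:\alpha_x=k\}|/N\to a_k,\qquad |\{y:\beta_y=k\}|/N\to b_k .$$

For large $N$ the constraints are feasible and $G|g$ is strongly connected. The root $r$ is uniform on $X$ and independent of the weights. If all $\alpha_x$ are equal, it may as well be fixed.

Let $\mathrm{Po}(u)$ denote a Poisson variable of mean $u$, and put

$$J(u)=\sum_k a_k\Pr[\mathrm{Po}(u)<k],\qquad I(v)=\sum_k b_k\Pr[\mathrm{Po}(v)<k],$$

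$$M(u)=\sum_k a_k\Pr[\mathrm{Po}(u)=k-2].$$

Define $v(u)$ by $\int_0^uJ+\int_0^{v(u)}I=1$, and let $D(u)=I(v(u))$. The function $D$ increases strictly from $D(0)=0$. Finally, let

$$\sigma^2=\frac{\int_0^\infty J^2\,dD+\int_0^\infty MD^2\,du}{\left(\int_0^\infty J\,dD\right)^2}.\tag{1}$$

The *continuum random tree* is the rooted measured tree coded by twice a standard Brownian excursion.[13]

THEOREM 1. *Let the degree constraints be as above. Let the weights be independent, with a fixed atomless law on $[0,\infty)$ that has density $c_0+O(t)$ near $t=0$, where $c_0>0$. Give each branch of $T$ length $\sigma/(2\sqrt N)$, and give the vertices the uniform probability measure. Then $T$ converges in distribution to the continuum random tree in the rooted Gromov–Hausdorff–Prokhorov topology.*

THEOREM 2. *In the assignment problem with independent exponential weights of mean one, let $\Delta_n(\delta)$ be the least value of $w(g')-w(g)$ over assignments $g'$ with at least $\delta n$ branches outside $g$. There are positive constants $c,C,\delta_0$ such that, for every fixed $\delta\in(0,\delta_0)$,*

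$$\Pr[\,c\delta^3\le\Delta_n(\delta)\le C\delta^3\,]\to1 .$$

*With probability tending to one, the lower bound holds simultaneously for all $C\sqrt{(\log n)/n}\le\delta\le1$.*

*Example.* In the assignment problem $J=e^{-u}$, $D=1-e^{-u}$, and $M=0$, so that $\sigma^2=4/3$. The probability that the path from $r$ to a random vertex is longer than $t\sqrt{3n}$ tends to $e^{-t^2/2}$.

Below, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. "With high probability" means with probability tending to one. The weights are exponential of mean one, except at the end of Section V.

## II. THE LAW OF THE LABELS

FOR $e=(x,y)$ put $t_e=\pi(x)-\pi(y)$. Almost surely,

$$w_e=t_e\ \ (e\in T),\qquad w_e<t_e\ \ (e\in g-T),\qquad w_e>t_e\ \ (e\notin g\cup T).\tag{2}$$

Conversely, suppose a feasible $g$, a spanning tree $T$ of $G|g$ directed away from $r$, and numbers $\pi$ satisfy (2). Then every directed circuit has positive weight, so $g$ is the unique optimum and $T$ is its tree.

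For $e=(x,y)\in g$, call $\omega_e=\pi(x)-w_e$ the *mark* of $e$. The marks at $x$ lie below $\pi(x)$, and $\pi(y)$ is the least mark at $y$. Accordingly, we define a *configuration* to consist of:

(a) words $x_1\cdots x_N$ and $y_1\cdots y_N$, in which each vertex occurs as often as its degree constraint requires;

(b) marks $\omega_1<\cdots<\omega_N$ for the branches $(x_k,y_k)$ of $g$, where repeated branches are allowed;

(c) for each $x$, a label $\pi(x)$ above all the marks at $x$.

Configurations are taken modulo translation. Given one, let $\pi(y)$ be the least mark at $y$, and let $\varphi(y)$ be the other end of the branch with that mark. List $Y$ as $y^1,\dots,y^q$ by increasing label, and put

$$d_x=|\{y:\pi(y)<\pi(x)\}|,\qquad H=\sum_{x,y}(\pi(x)-\pi(y))^+ .$$

A *parent map* with root $r$ sends each $y$ to $\varphi(y)$, and each $x\ne r$ to one of $y^1,\dots,y^{d_x}$. It is a *tree* if every vertex leads to $r$.

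LEMMA 1. *The joint density of the root, the configuration, and the parent map of $T$ is*

$$p^{-1}\exp\Big(-H+\sum_{e\in g}(t_e-w_e)\Big)$$

*if the map is a tree, $g$ has no repeated branch, and no $x$ is joined to its parent by a branch of $g$. Otherwise it is zero. Given these data, the slacks $w_e-t_e$ for $e\notin g\cup T$ are independent, each being $(-t_e)^+$ plus an exponential variable of mean one.*

*Proof.* Fix $r$, $g$, and $T$, and put $\pi(r)=0$. The $N+p-1$ weights on $g\cup T$ are integer linear combinations of the marks and the labels $\pi(x)$, and conversely. The Jacobian is therefore one. Each branch of $g\cup T$ contributes $e^{-w_e}$. Each other branch satisfies (2) with probability $e^{-t_e^+}$. Multiplying gives the density. The last statement is the lack of memory of the exponential law. ∎

We compare this law with a simpler law $Q$. Give each vertex an independent Poisson clock of rate one.

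Merge the first $\alpha_x$ rings of all $x\in X$ into a sequence $u_1<\cdots<u_N$, and let $x_k$ be the owner of $u_k$. Let $u(x)$ be ring number $\alpha_x+1$ of $x$. Merge the first $\beta_y$ rings of all $y\in Y$ in *decreasing* order, and let $y_1,\dots,y_N$ be their owners.

Let $i_k$ be the number of distinct letters among $y_1,\dots,y_k$, and $j_k$ the number among $x_{k+1},\dots,x_N$. Let $\Phi$ be continuous with slope $1/i_k$ on $(u_k,u_{k+1})$, where $u_{N+1}=\infty$. Put $\omega_k=\Phi(u_k)$ and $\pi(x)=\Phi(u(x))$. This defines $Q$.

The two words have probability $\prod_{k=0}^{N-1}j_k^{-1}\prod_{k=1}^Ni_k^{-1}$. Given the words, the gaps $\omega_{k+1}-\omega_k$ are independent exponentials of rates $i_kj_k$. The clock times from the last mark of each $x$ to $u(x)$ are further independent exponentials of rate one. Since $u(x)-u_1=\sum_y(\pi(x)-\pi(y))^+$, the exponents add up to $-H$. Hence $Q$ has density

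$$(pq)^{-1}e^{-H}\prod_xd_x.\tag{3}$$

Given a configuration, let $R$ be the transition matrix of the chain that moves from $y$ to $\varphi(y)$, and from $x$ to a uniform member of $\{y^1,\dots,y^{d_x}\}$. Let $Q_v$ be the law under which all vertices other than $v$ choose parents independently according to $R$. Let $\tau_v$ be the $Q_v$-probability that every vertex leads to $v$.

LEMMA 2. *For every configuration, $\sum_{x}\tau_x/d_x=1/q$.*

*Proof.* By the Markov chain tree theorem, $\tau R=\tau$. The sum in question is therefore $\tau_{y^1}$.

Write $m_i=d_{\varphi(y^i)}$, so that $m_i\ge i$. Apply the matrix-tree theorem and eliminate the vertices of $X$. This shows that $\tau_{y^1}$ is the determinant of the linear forms

$$z_i-(z_2+\cdots+z_{m_i})/m_i\qquad(2\le i\le q).$$

Change to the variables $\xi_2,\dots,\xi_q$ defined by $z_2+\cdots+z_i=i(\xi_2+\cdots+\xi_i)$. This substitution has determinant $q!$, and the $i$th form becomes $(i-1)\xi_i-\sum_{i<j\le m_i}\xi_j$. These forms are triangular, with determinant $(q-1)!$. ∎

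Let $\theta=1-2K^2/N$. Let $P$ be the law in Lemma 1 after all marks and labels are multiplied by $\theta$. This changes neither $T$ nor any order relation.

LEMMA 3. *For every nonnegative function $\Psi$ of the root, configuration, and parent map,*

$$E_P\Psi\le Cq\,E_Q\sum_{r\in X}d_r^{-1}E_{Q_r}[\Psi;\ \text{tree}].\tag{4}$$

*In particular, $P\le CQ$ on events determined by the configuration.*

*Proof.* For a real $z$ that is not a label, let $i$ be the number of $y$ with $\pi(y)<z$, and $j$ the number of $x$ with $\pi(x)>z$. Every branch of $g$ meets one of these $i+j$ vertices, so $\max(i,j)\ge N/(2K)$. At most $K\min(i,j)\le2K^2ij/N$ branches of $g$ have $z$ between the labels of their ends.

Integrating over $z$ gives $\sum_{e\in g}t_e\le(1-\theta)H$. The density in Lemma 1 is thus at most $p^{-1}e^{-\theta H}$. After scaling, it is at most $p^{-1}\theta^{-2N}e^{-H}\le Cp^{-1}e^{-H}$.

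By (3), the joint density under $Q$ and $Q_r$ is $d_re^{-H}/(pq)$. This proves (4). The last statement follows from Lemma 2. ∎

## III. THE CHAIN OF PARENTS

CHOOSE a set $L$ by including each of $y^1,\dots,y^{\lfloor q/2\rfloor}$ independently with probability $1/2$. We regard $L$ as part of the configuration; Lemma 3 is unaffected.

Call $x$ *eligible* if $d_x\ge\lfloor q/2\rfloor$ and no branch of $g$ joins $x$ to $L$. A step of the chain from an eligible vertex into $L$ is a *renewal*. Wherever it starts, a renewal ends at a uniform point of $L$.

LEMMA 4. *There are $\varepsilon,c>0$ such that the following hold with high probability under $Q$, and hence under $P$.*

(i) *Every $d_x$ is at least $N^{1/3}$, and $\sum_{x:\,d_x\le\varepsilon N}1/d_x\le1/(2K)$.*

(ii) *$|L|\ge q/5$, and for every integer $d$ with $N^{1/3}\le d\le q$, the vertex $\varphi(y^i)$ is eligible for at least $cd$ indices $i\le d$.*

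*Proof.* Apply the Glivenko–Cantelli theorem to the clocks. Uniformly in $u$, the number of marks before clock time $u$ is $N\int_0^uJ+o(N)$, and they involve $ND(u)+o(N)$ vertices of $Y$. Thus, in probability,

$$\max_x|d_x/N-D(u(x))|\to0.\tag{5}$$

We also have

$$Q(d_x\le d)\le C(d/N)^2.\tag{6}$$

To see this, we may assume that $k=Kd+1\le N/2$. If $d_x\le d$, then $u(x)<u_k$. For $l\le k$ we have $j_l\ge N/(2K)$. So $x$ occurs among the first $k$ letters with probability at most $2Kk/N$. Given the word, its final waiting time is less than $u_k-u_1$ with probability at most $2Kk/N$.

The first part of (i) follows from (6). So does the bound

$$E_Q\sum_{x:\,d_x\le\eta N}1/d_x\le C\eta\qquad(\eta>0).\tag{7}$$

By (5), (7), and the law of large numbers, the sum in (i) converges in probability to a constant not exceeding $C\varepsilon$. Take $\varepsilon$ small.

Before the least mark of $y^{\lfloor q/2\rfloor}$, at least $q/2$ marks remain, so $j_l\ge N/(2K^2)$. With high probability this mark therefore comes before clock time $u_1+3K^2$. In that case $x$ is eligible whenever its final waiting time exceeds $3K^2$ and the coins of all its neighbors in $g$ fail. (We toss a coin for every $y$.)

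Given the words, this sufficient condition has probability at least $e^{-3K^2}2^{-K}$. The number of $i\le d$ for which $\varphi(y^i)$ satisfies it depends on at most $(K+1)d$ independent variables, each of which affects at most $K^2$ terms. McDiarmid's bounded-differences inequality and a sum over $d$ give the second part of (ii). The first part is the law of large numbers. ∎

Call a configuration *good* if it satisfies (i) and (ii). For a good configuration, whatever the past, the second of two successive steps out of $X$ is a renewal with probability at least $c$.

Let $S$ be $R$ with the renewal transitions deleted. We claim that

$$\text{all row sums and column sums of }S^j\text{ are at most }Ce^{-cj}.\tag{8}$$

For rows this follows from the preceding remark. Let $\gamma_j$ be the largest column sum of $S^j$ over columns in $Y$. The column sums of $S^{j+1}$ on $X$ are each at most $K\gamma_j$, and their total is at most $CNe^{-cj}$. Separating the $x$ with $d_x\le\varepsilon N$ from the others gives $\gamma_{j+2}\le\gamma_j/2+Ce^{-cj}$. Since $\gamma_0=1$ and $\gamma_1\le\sum_x1/d_x\le C$, this proves (8).

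Let $\nu$ be the uniform distribution on $L$, and let $\mu=\sum_{j\ge0}\nu S^j$. Then $\mu R=\mu$, and by (8) every entry of $\mu$ is at most $C/N$. Also $1\le\mu(X)=\mu(Y)\le C$. Put $\bar\mu=\mu/\mu(X)$.

LEMMA 5. *In probability under $Q$, and hence under $P$, $\ N\sum_x\bar\mu(x)^2\to\sigma^2$.*

*Proof.* We exhibit a vector that is nearly invariant. Let $u(y)$ be the clock time $u_k$ of the least mark at $y$. Put

$$\psi(y)=J(u(y)),\qquad \psi(x)=\sum_{y:\,\varphi(y)=x}\psi(y).$$

Read the word $y_1\cdots y_N$ backward. Each letter is uniform among the vertices not yet used up. It carries a least mark exactly when the vertex chosen has only one occurrence left. At the position corresponding to clock time $u$, the proportion of such vertices converges to

$$\rho(u)=-I'(v(u))/I(v(u))=D'(u)/J(u),$$

uniformly for $u$ bounded away from zero. The indicators of the least marks can therefore be coupled, with $o(N)$ disagreements, to independent Bernoulli variables of these means. The latter are indexed by position and independent of the clocks of $X$.

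Given $\alpha_x=k$ and $u(x)=u$, the earlier rings of $x$ are $k$ independent uniform points of $[0,u]$. By the law of large numbers, the empirical distribution of $(\alpha_x,u(x),\psi(x))$ converges. In the limit, given $(k,u)$, the last coordinate has mean $kD(u)/u$ and second moment

$$\frac ku\int_0^uJ\,dD+k(k-1)\frac{D(u)^2}{u^2}.$$

Integrating against $a_ke^{-u}u^k\,du/k!$ and summing over $k$, we obtain

$$\frac1N\sum_x\psi(x)\to\int J\,dD,\qquad \frac1N\sum_x\psi(x)^2\to\int J^2dD+\int MD^2du.\tag{9}$$

Using (5) and (7) as well, we obtain, for each $z\ge0$,

$$\sum_{x:\,u(x)>z}\psi(x)/d_x\to\int_z^\infty-J'(u)\,du=J(z).$$

This convergence is uniform in $z$, because both sides are monotone and $J$ is continuous. At $z=u(y)$ the left side is $(\psi R)(y)$ and the right side is $\psi(y)$. Hence $\|\psi R-\psi\|_1=o(N)$.

On $Y$, every row of $R^4$ is at least $c\nu$. So $R^4$ contracts vectors of sum zero by the factor $1-c$ in the norm $\|\cdot\|_1$. It follows that $\|\psi/\psi(X)-\bar\mu\|_1\to0$, first on $Y$ and then on $X$. Both vectors have entries $O(1/N)$, so (9) gives the lemma. ∎

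## IV. CUTTING THE TREE INTO PIECES

GIVEN a parent map, call $x\ne r$ a *joint* if it is eligible and its parent lies in $L$. Let $F$ be the map with the parents of the joints erased. A *piece* is the set of vertices that lead in $F$ to a given joint, or to $r$. The latter set is the *root piece* $A_0$.

If $F$ has no cycle, the pieces partition the vertices. For a piece $A$, put $f(A)=|A\cap L|/|L|$. For $y\in L$, let $\ell(y)$ be the number of vertices on its path in $F$ to the top of its piece, or zero if it lies in no piece. Put

$$s^2=\sum_Af(A)^2,\qquad \bar\ell=|L|^{-1}\sum_{y\in L}\ell(y).$$

No branch of $g$ joins an eligible vertex to $L$. Lemma 1 therefore shows that, given the root, the configuration, and $F$, the tree $T$ is *uniform* among all ways of giving the joints parents in $L$ that produce a tree. To *hang* a piece on $y$ is to make $y$ the parent of its joint. The next lemma is a form of the coding of FOATA AND FUCHS.[18]

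LEMMA 6. *Suppose $F$ has no cycle and has $\kappa\ge1$ joints, and list the nonroot pieces in any order. Take $U_1\in A_0\cap L$ and $U_2,\dots,U_\kappa\in L$. Begin with only $A_0$ attached. At step $j=1,\dots,\kappa$, if $j<\kappa$ and the piece of $U_{j+1}$ is unattached, hang that piece on $U_j$. Otherwise hang the first unattached piece of the list on $U_j$. This is a bijection from sequences to trees.*

*Proof.* Let $A$ be the first unattached piece of the list before step $j$. The piece hung at step $j$ lies on the eventual path from the root to $A$. So $U_j$ must be the last attached vertex of that path, and the piece hung must be the next piece on it. This recovers the sequence from the tree.

The same rule defines a sequence for an arbitrary tree. For that sequence, either the piece hung is not $A$ and contains $U_{j+1}$, or it is $A$ and $U_{j+1}$, if it exists, lies in $A$ or in an earlier piece. In both cases the construction reproduces the step. ∎

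In particular, if $F$ has no cycle, then $Q_r(\text{tree}\mid F)=f(A_0)$.

LEMMA 7. *With high probability under $P$,*

$$\max_A|A|\le N^{0.01},\qquad\sum_A|A|^3\le CN,\qquad \sqrt N\,s/\bar\ell=\sigma/2+o(1).$$

*Consequently $c\le Ns^2\le C$, $1\le\bar\ell\le C$, and there are at least $cN$ joints.*

*Proof.* Fix a good configuration and a root, and work first under $Q_r$. All estimates will be uniform in these data.

Let $B_v$ be the number of vertices that lead to $v$ in $F$. We use the tree-graph argument of AIZENMAN AND NEWMAN.[19] If $k$ given vertices lead to $v$, their paths form a tree with at most $2k$ segments. Different segments use the choices of different vertices. Summing from the leaves inward with the column bound in (8), we find that $EB_v^k$ is bounded for each fixed $k$. Taking $k=200$ gives the bound on $\max|A|$.

Consider the three sums $\sum|A|^3$, $\sum|A\cap L|^2$, and $\sum_{y\in L}\ell(y)$. Resampling the parent of $x$ changes each by at most $(|A|+|A'|)^3$, where $A$ and $A'$ are the old and new pieces of $x$, possibly empty. By the Efron–Stein inequality, each sum has variance at most $C\sum_vEB_v^7=O(N)$. The first has mean $O(N)$. It remains to find the other two means.

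Let $W$ and $W'$ be independent runs of the chain from $\nu$, each stopped just before its first renewal. Their lengths have exponential tails. Call a run *defective* if it repeats a vertex or visits $r$. A step out of $X$ hits a given vertex with probability at most $N^{-1/3}$, so

$$E[\,|W|;\ W\text{ defective}\,]=O(N^{-1/3}).$$

Until its first defect, $W$ has the law of the path in $F$ from a uniform point of $L$. Hence $E\bar\ell=2\mu(X)+o(1)$.

Let $Z$ count the pairs $(i,j)$ with $W_i=W'_j\in X$. Then $EZ=\sum_x\mu(x)^2$, and $E[Z\mid W]\le C|W|/N$. Pairs of runs with a defect therefore contribute $O(N^{-4/3})$ to $EZ$.

If $W$ has no defect, then after $W'$ first visits $X\cap W$, its expected number of further visits is $O(|W|N^{-1/3})$. It follows that $\Pr[Z\ge1]=EZ+O(N^{-4/3})$, whether or not defective runs are discarded.

Two paths in $F$ evolve as independent runs until they meet or have a defect. Paths that meet at $y$ also meet at $\varphi(y)$, and $Ef(A_0)^2=O(N^{-2})$. Thus

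$$Es^2=\sum_x\mu(x)^2+O(N^{-4/3}).$$

We have shown that, outside an event $\mathcal E$ of $Q_r$-probability $o(1)$, the first two assertions hold and $Ns^2/\bar\ell^{\,2}=\frac N4\sum_x\bar\mu(x)^2+o(1)$. The event $\mathcal E$ is determined by $F$. By Lemma 6 and the Cauchy–Schwarz inequality,

$$Q_r(\mathcal E,\ \text{tree})\le E[B_r;\mathcal E]/|L|=o(1/N).$$

Good configurations have $\sum_r1/d_r\le C$. So (4) and Lemma 4 show that $P(\mathcal E)\to0$. Lemma 5 completes the proof. ∎

## V. PROOF OF CONVERGENCE OF THE TREE

WE USE two known facts.

First, cut the half-line at the points of a Poisson process of intensity $t\,dt$, and attach each segment to a uniform point of the union of the earlier ones. The first $k$ segments have the law of the subtree of the continuum random tree spanned by its root and $k$ independent samples from its measure.[13]

Second, convergence in the Gromov–Hausdorff–Prokhorov topology follows if, for every $k$, the subtrees spanned by the root and $k$ samples converge in distribution to these, and if the largest scaled distance to the sampled subtree tends to zero in probability as $N\to\infty$ and then $k\to\infty$.[13,20]

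*Proof of Theorem 1.* Condition on a root, a good configuration, and an $F$ that satisfy Lemma 7. Let $v_1,v_2,\dots$ be independent uniform vertices. With high probability, the first $N^{0.1}$ of them lie in distinct nonroot pieces. Condition on these vertices, and put their pieces first in the list of Lemma 6.

The variables $U_2,U_3,\dots$ are independent and uniform on $L$. Write $f(U)$ for the value of $f$ on the piece of $U$. Then $Ef(U)=s^2$, $f(U)\le N^{-0.98}$, $E\ell(U)=\bar\ell$, and $\ell(U)\le N^{0.01}$.

*Sampled subtrees.* Fix $t$. By Kolmogorov's maximal inequality, uniformly for $j\le t/s$ and in probability,

$$\sum_{i\le j}f(U_i)=js^2+o(s),\qquad\sum_{i\le j}\ell(U_i)=j\bar\ell+o(1/s).\tag{10}$$

The expected number of repeated pieces in this range is bounded. With high probability, none of $U_2,U_3,\dots$ in this range falls in $A_0$ or in the first $k$ pieces of the list, where $k$ is fixed.

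The path to the next sample is completed when $U_{j+1}$ falls in an attached piece. By (10), this has conditional probability $js^2+o(s)$. So these steps, multiplied by $s$, converge to a Poisson process of intensity $t\,dt$.

The next path begins in an attached piece chosen with probability proportional to $f$. By (10), its index is asymptotically uniform among the earlier indices. Along a path, the distance from $U_j$ to $U_{j+1}$ is $\ell(U_{j+1})$. Hence the sampled subtrees, with distances multiplied by $s/\bar\ell$, converge to those described above. By Lemma 7, $s/\bar\ell\sim\sigma/(2\sqrt N)$.

*Distance to the sampled subtrees.* Let $T_k$ be the union of the pieces met by the paths from $r$ to $v_1,\dots,v_k$, where $k\le N^{0.1}$. We claim that

$$\Pr\big[\,|T_k\cap L|/|L|<k^{1/4}s/4\,\big]\le Ck^{-1/2}.\tag{11}$$

Consider the first $\lfloor k^{1/4}/s\rfloor$ of $U_2,U_3,\dots$. The expected number of pairs of them in a common piece is at most $k^{1/2}$. So there are fewer than $k$ such pairs, except with probability $k^{-1/2}$. The probability that any of them falls in $A_0$ or in the first $k$ listed pieces is $O(N^{-0.3})$.

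Outside these events, all their pieces belong to $T_k$. By Chebyshev's inequality, their values $f(U_i)$ add up to at least $k^{1/4}s/2$, except with probability $O(N^{-0.4})$. Removing repetitions loses at most $kN^{-0.98}=o(s)$. This proves (11).

Given $T_k$, the rest of $T$ is uniform among its possible completions. Fix $v\notin T_k$, and apply Lemma 6 with $T_k$ as root piece and the piece of $v$ first in the list. The path to $v$ is complete no later than the first draw after $U_1$ that falls in $T_k$.

Suppose the event in (11) does not occur. The probability that $m=\lceil k^{-1/8}/s\rceil$ draws all miss $T_k$ is at most $\exp(-k^{1/8}/4)$. By Hoeffding's inequality, their values $\ell(U_i)$ add up to more than $2m\bar\ell$ with probability at most $\exp(-N^{0.4})$. Thus

$$\Pr\big[\,\mathrm{dist}(v,T_k)>Ck^{-1/8}\sqrt N\ \big|\ T_k\big]\le2\exp(-k^{1/8}/4).\tag{12}$$

Let $k$ run through $k_0,2k_0,4k_0,\dots$, up to the last value not exceeding $N^{0.1}$. For each value except the last, apply (12) to $v_{k+1},\dots,v_{2k}$. For the last, apply it to all vertices. Adding the distances, we find that every vertex is within $Ck_0^{-1/8}\sqrt N$ of $T_{k_0}$, except with probability $O(k_0^{-1/2})+o(1)$. Since the pieces have size $o(\sqrt N)$, this proves the theorem for exponential weights.

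*Other weights.* Under $Q$,

$$E(\omega_N-\omega_1)\le\sum_{k=1}^{N-1}\frac{K^2}{k(N-k)}=O\Big(\frac{\log N}{N}\Big).$$

No label exceeds $\omega_N$ by more than the largest final waiting time divided by $q$. So, by Lemma 3, with high probability every $t_e$ is less than $\lambda=N^{-3/4}$.

Scale the given weight law so that $c_0=1$. The laws of $\min(w_e,\lambda)$ under this law and under the exponential law have squared Hellinger distance $O(\lambda^3)$. Since $pq\lambda^3\to0$, the two truncated weight matrices can be coupled to agree with high probability. Conditions (2) then hold for both matrices with the same $g$, $T$, and $\pi$. ∎

## VI. EFFICIENCY OF THE LABELING PROCESS

A VERTEX at distance $d$ from the root in $T$ receives its final label in pass $\lceil d/2\rceil$. The number of passes is therefore half the height of $T$, up to an additive constant. The height is continuous in the topology of Theorem 1, and the continuum random tree has height $2\mathcal M$, where $\mathcal M$ is the maximum of a standard Brownian excursion. Each pass makes $pq$ comparisons. This gives the following result.

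COROLLARY. *Under the hypotheses of Theorem 1, the number of comparisons made by the process of Section I on $G|g$, divided by $pq\sqrt N$, converges in distribution to $2\mathcal M/\sigma$. In the assignment problem, the number of comparisons divided by $n^{2.5}$ converges in distribution to $\sqrt3\,\mathcal M$.*

The exponent $2.5$ holds whenever $p=q=n$ and all degree constraints equal a fixed integer, which are the cases tested by Desler and Hakimi. The corollary concerns a single labeling, started afresh, at the optimum. Their revised algorithm reuses labels and passes through degree vectors that depend on the weights, and we do not determine its total count.

## VII. NEARLY OPTIMAL ASSIGNMENTS

IN THE assignment problem $g\subseteq T$. For any other assignment $g'$, the symmetric difference $g\oplus g'$ consists of vertex-disjoint directed circuits of $G|g$. The excess $w(g')-w(g)$ is the sum of the slacks of their branches outside $T$. Conversely, every directed circuit yields an assignment.

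*Proof of the lower bound in Theorem 2.* Suppose $|g'-g|=m$, and let $k\ge1$ of these branches lie outside $T$. Deleting them from the circuits leaves $k$ disjoint paths of $T$. Read upward, each begins in $Y$ and ends in $X$. Let them contain $m_1,\dots,m_k$ vertices of $X$, so that $\sum m_i=m$.

There are at most $n^k/k!$ choices for the set of lower ends, and at most $m^k/k!$ for the numbers $m_i$. There are $k!$ ways of joining lower ends to upper ends. By Lemma 1, the $k$ joining slacks are conditionally independent with densities at most one. Their sum is therefore at most $\eta$ with probability at most $\eta^k/k!$.

Fix a good configuration, a root, the lower ends, and the $m_i$. The $Q_r$-probability that the upward paths exist and are disjoint is at most the probability that $k$ independent runs of the chain, of these lengths, repeat no vertex among them.

If $k\le m/4$, the runs contain at least $m/4$ disjoint pairs of successive steps out of $X$. Each pair gives a renewal with conditional probability at least $c$. So there are at least $cm$ renewals, except with probability $Ce^{-cm}$. The end points of successive renewals are independent and uniform on $L$, and the first $\lceil cm\rceil$ are distinct with probability at most $Ce^{-cm^2/n}$.

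The probability of disjointness is thus at most $Ce^{4k}e^{-c_1m^2/n}$ for some constant $c_1\in(0,1]$. For $k>m/4$ this bound is trivial.

The factor $Cq\sum_rd_r^{-1}$ in (4) is at most $Cn$ on good configurations. Hence the probability that the configuration is good and some $g'$ with $|g'-g|=m$ has excess at most $\eta$ is at most

$$Cn\,e^{-c_1m^2/n}\sum_{k\ge1}\frac{(e^4nm\eta)^k}{(k!)^2}\le Cn\exp\big(2e^2\sqrt{nm\eta}-c_1m^2/n\big).$$

Take $\eta=c(m/n)^3$ with $c$ small. The right side is then at most $Cn\exp(-c_1m^2/(2n))$. Its sum over $m\ge C\sqrt{n\log n}$ tends to zero. ∎

For the upper bound we need many disjoint long paths of $T$, each with many vertices below it.

LEMMA 8. *There is $c>0$ such that, for every fixed integer $h\ge1$, with high probability $T$ contains at least $cn/h^2$ disjoint subtrees with the following properties. Each contains $h$ joints, called entries, together with their parents. Each contains at least $ch^2$ vertices of $L$, called exits. Every exit descends from every entry by a path with at least $h$ branches outside $g$.*

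*Proof.* Condition on a root, a good configuration, and an $F$ that satisfy Lemma 7. At first, let the joints choose their parents independently and uniformly in $L$.

For $y\in L$, let $A^0(y)$ be its piece, and let $A^{i+1}(y)$ be the piece on which $A^i(y)$ hangs. Call $y$ *regular* if $A^0(y),\dots,A^{4h}(y)$ are distinct nonroot pieces. For regular $y$, put

$$V_1(y)=\{y'\in L:\ A^j(y')=A^i(y)\text{ for some }j\le i\le h\},$$

$$V_2(y)=\{y'\in L:\ A^j(y')=A^i(y)\text{ for some }i,j\le4h\}.$$

For other $y$, let both sets be empty.

Starting from independent uniform points of $L$, successive pieces are independent draws with probabilities $f(A)$, until the root piece or a piece already seen is drawn. So a uniform $y$ is regular with high probability. For fixed $i$ and $j$, the sequence of a second uniform point first meets that of $y$ at its own $j$th piece and at the $i$th piece of $y$ with probability $(1+o(1))s^2$. Since $c\le|L|s^2\le C$,

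$$E|V_1(y)|\ge ch^2,\qquad E|V_2(y)|\le Ch^2 .$$

If two further points both lie in $V_1(y)$, the first joins the sequence of $y$ within $h$ steps. The second then joins one of at most $2h+2$ pieces within $h$ steps. Distinguishing whether or not the two meetings occur at the same piece, we get

$$E|V_1(y)|^2\le C|L|^2\Big(h^4s^4+h^3\sum_Af(A)^3\Big)\le Ch^4 .$$

Call $y$ *rich* if $|V_1(y)|\ge c_2h^2$ and $|V_2(y)|\le C_2h^2$. By the Paley–Zygmund and Markov inequalities, we can choose $c_2$ and $C_2$, independently of $h$, so that the expected number of rich vertices is at least $cn$.

For a given piece $A$, at most $C_2h^2$ rich vertices $y$ have $A$ among $A^0(y),\dots,A^{4h}(y)$, because they all lie in $V_2$ of any one of them. Changing the parent of one joint can affect $y$ only if this sequence contains the piece of that joint or one of the next $4h$ pieces above it, old or new. The number of rich vertices therefore changes by $O(h^3)$.

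By McDiarmid's inequality, there are at least $cn$ rich vertices, except with probability $\exp(-cn/h^6)$. The parents form a tree with probability $f(A_0)\ge1/n$. So the same conclusion holds with high probability for $T$.

Now cut the tree of pieces into subtrees of $4h$ consecutive levels, numbered $0,\dots,4h-1$ from the top. For some choice of the offset, at least a quarter of the rich vertices lie at level $3h$ or deeper. If a subtree contains such a vertex $y$, all its vertices in $L$ belong to $V_2(y)$. Hence at least $cn/h^2$ subtrees contain one.

In each of these, choose such a $y$. Take $V_1(y)$ as the exits. They lie in the same subtree, in or below $A^h(y)$, which has level at least $2h$. Take as entries the joints of the pieces above $y$ at levels $1,\dots,h$. A path from an entry to an exit enters the joints at levels $h+1,\dots,2h$, each by a branch outside $g$. ∎

*Proof of the upper bound in Theorem 2.* Take $B=\lfloor cn/h^2\rfloor$ subtrees from Lemma 8. A branch from an exit of one subtree to an entry of another lies outside $g\cup T$. It has $t_e>0$, because the entry is eligible. By Lemma 1, the slacks of all these branches are independent exponentials of mean one. There are at least $ch^3$ of them for each ordered pair of subtrees.

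Draw an arc from one subtree to another if one of the corresponding slacks is at most $\eta=C/(h^3B)$. The arcs are independent, and for suitable $C$ each has probability at least $2/B$. With high probability, a random directed graph on $B$ vertices with arc probability $2/B$ has a directed circuit through at least $cB$ vertices.[21]

Follow such a circuit, crossing each subtree from entry to exit along $T$. The result is a directed circuit of $G|g$. It has at least $cBh\ge c_3n/h$ branches outside $g$, and its weight is at most $B\eta=C/h^3$. Taking $h=\lfloor c_3/\delta\rfloor$ completes the proof. ∎

## VIII. CONCLUSIONS

UNDER the hypotheses of Theorem 1, the tree of least-weight alternating paths has the same limiting shape as a uniform random tree. The degree constraints enter only through the constant (1). This fixes the cost of a labeling by full passes. The renewal structure behind the limit also gives the cubic law for nearly optimal assignments with exponential weights.

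Three questions are left open: whether the cubic law has a limiting constant, what the total work of the revised algorithm of Desler and Hakimi is, and whether the two theorems hold on the complete nonbipartite graph. In the last case, odd circuits prevent the description (2) of the optimum.

## REFERENCES

1. J. F. DESLER AND S. L. HAKIMI, "A Graph-Theoretic Approach to a Class of Integer-Programming Problems," *Opns. Res.* **17**, 1017–1033 (1969).
2. L. R. FORD, JR. AND D. R. FULKERSON, *Flows in Networks*, Princeton Univ. Press, Princeton, N. J., 1962.
3. D. ALDOUS, "The ζ(2) Limit in the Random Assignment Problem," *Random Struct. Alg.* **18**, 381–418 (2001).
4. C. NAIR, B. PRABHAKAR, AND M. SHARMA, "Proofs of the Parisi and Coppersmith–Sorkin Random Assignment Conjectures," *Random Struct. Alg.* **27**, 413–444 (2005).
5. J. WÄSTLUND, "The Mean Field Traveling Salesman and Related Problems," *Acta Math.* **204**, 91–150 (2010).
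6. G. MORDANT, "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123 (2026).
7. S. CARACCIOLO, G. SICURO, AND A. SPORTIELLO, "Spanning Trees in the Assignment Problem: Two Theorems and Two Conjectures," arXiv:2608.22308 (2026).
8. "Exact Asymmetric TSP in Polynomial Expected Time," arXiv:2612.33861 (2026).
9. J. HOUDAYER AND O. C. MARTIN, "Droplet Phenomenology and Mean Field in a Frustrated Disordered System," *Phys. Rev. Lett.* **81**, 2554–2557 (1998).
10. S. JANSON, "One, Two and Three Times log n/n for Paths in a Complete Graph with Random Weights," *Combin. Probab. Comput.* **8**, 347–361 (1999).
11. L. ADDARIO-BERRY, N. BROUTIN, C. GOLDSCHMIDT, AND G. MIERMONT, "The Scaling Limit of the Minimum Spanning Tree of the Complete Graph," *Ann. Probab.* **45**, 3075–3144 (2017).
12. E. ARCHER AND M. SHALEV, "The GHP Scaling Limit of Uniform Spanning Trees of Dense Graphs," *Random Struct. Alg.* **65**, 149–190 (2024).
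13. D. ALDOUS, "The Continuum Random Tree III," *Ann. Probab.* **21**, 248–289 (1993).
14. M. CAMARRI AND J. PITMAN, "Limit Distributions and Random Trees Derived from the Birthday Problem with Unequal Probabilities," *Electron. J. Probab.* **5**, no. 2 (2000).
15. S. BHAMIDI, N. BROUTIN, S. SEN, AND X. WANG, "Scaling Limits of Random Graph Models at Criticality: Universality and the Basin of Attraction of the Erdős–Rényi Random Graph," arXiv:1411.3417 (2014).
16. D. ALDOUS AND A. G. PERCUS, "Scaling and Universality in Continuous Length Combinatorial Optimization," *Proc. Nat. Acad. Sci. USA* **100**, 11211–11215 (2003).
17. D. ALDOUS, C. BORDENAVE, AND M. LELARGE, "Near-Minimal Spanning Trees: A Scaling Exponent in Probability Models," *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 962–976 (2008).
18. D. FOATA AND A. FUCHS, "Réarrangements de fonctions et dénombrement," *J. Combin. Theory* **8**, 361–375 (1970).
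19. M. AIZENMAN AND C. M. NEWMAN, "Tree Graph Inequalities and Critical Behavior in Percolation Models," *J. Statist. Phys.* **36**, 107–143 (1984).
20. S. ATHREYA, W. LÖHR, AND A. WINTER, "The Gap between Gromov-Vague and Gromov–Hausdorff-Vague Topology," *Stochastic Process. Appl.* **126**, 2527–2553 (2016).
21. M. KRIVELEVICH AND B. SUDAKOV, "The Phase Transition in Random Graphs: A Simple Proof," *Random Struct. Alg.* **43**, 131–138 (2013).
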